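\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\newcommand{\gap}{\vspace{0.05in}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{{\bf 1}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dens}{dens}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\title{Mixed-norm Clustering with Many Centers: A Universal Price \\
in High Dimensions and its Strict Gap from One}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The $\ell_{p,q}$ clustering model of Liu, Peng, Xie, Yuan, and Pang
assigns each point to an $\ell_q$-nearest center and charges the $p$-th power
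of the $\ell_p$ distance, where $p,q\in\{1,2\}$. We study the price of the
assignment constraint, that is, the ratio of the optimal value to that of
$K$-means ($p=2$) or $K$-medians ($p=1$), for a population with a Riemann
integrable density. When first the number of centers and then the dimension
tend to infinity, the price converges to a constant $\kappa_{p,q}$ that does
not depend on the density. We prove that $1<\kappa_{2,1}<1.042$ and
$1<\kappa_{1,2}<2\sqrt e/\pi<1.05$. The strict lower bounds are the main result:
no arrangement of centers and no tie-breaking rule makes the mismatch
asymptotically free. The upper bounds show that uniformly random centers,
which are asymptotically optimal for matched norms, are suboptimal in both
mixed cases. The same argument shows that, for periodic constellations without
a power constraint, Euclidean decoding cannot reach capacity under Laplace
noise, and Manhattan decoding cannot reach it under Gaussian noise. The gaps
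above one are not explicit, and the exact values of the two constants remain
open.
\end{abstract}

\section{Introduction}\label{sec:intro}

A center-based clustering model needs one rule to send a point to a center and
another to measure how well that center fits the point. In $K$-means and
$K$-medians, one norm supplies both rules. Liu, Peng, Xie, Yuan, and Pang
\cite{source} proposed to separate them. For $p,q\in\{1,2\}$ and a nonempty
locally finite set of centers $C\subset\R^d$, their model charges a point $x$
the amount
\[
e_{p,q}(x,C)\triangleq\min\Big\{\,\|x-c\|_p^p\ \Big|\
c\in\operatornamewithlimits{argmin}_{c'\in C}\|x-c'\|_q\Big\}.
\]
Ties are thus resolved in favor of the objective, as they are by the binary
variables in \cite{source}. For a population with density $f$, the model reads
\begin{equation}\label{eq:model}
V_{p,q}(f,K)\triangleq\inf_{|C|\le K}\int e_{p,q}(x,C)\,f(x)\,dx .
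\end{equation}
We call $V_{p,q}/V_{p,p}$ the {\sl price} of mixing the norms. It measures how
much fit is lost by imposing the $\ell_q$ assignment rule. Comparison of the
two norms places it between $1$ and $d^{p/2}$. The centers may be chosen with
the mismatch in mind, so it is natural to ask whether a good choice removes the
loss when many centers are available.

The matched case $p=q$ is classical. Zador \cite{zador} found the asymptotic
form of \eqref{eq:model} as $K\to\infty$; see also \cite{bucklew,graf}. If
the dimension then grows, two further facts emerge. The entropy lower bound of
Shannon becomes exact, and centers that are locally uniform and independent
attain it.

The mixed case $p\ne q$ is a continuous instance of the mismatched
rate-distortion problem of Lapidoth \cite{lapidoth97}, surveyed in
\cite{survey}. There a well-structured codebook can remove a mismatch
entirely, even when a random one cannot; examples appear in
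\cite{lapidoth97,kanabar}. A lower bound must therefore deal with every
possible structure. Kanabar and Scarlett \cite{kanabar} obtained upper bounds
for general alphabets. For finite alphabets, Le Treust and Tomala gave a
converse bound \cite{lt24} and proposed a single-letter characterization
\cite{lt25}; we use neither. Here the gap has to persist as the resolution
becomes arbitrarily fine, and we know of no earlier lower bound for this
high-dimensional limit beyond the matched one. In channel coding,
Lapidoth \cite{lapidoth96} determined the loss of Euclidean decoding under
non-Gaussian noise for random Gaussian codebooks, which does not exclude
better codebooks.

Our contributions are as follows.

\gap

\noindent$\bullet$ For every Riemann integrable density, the price converges as
$K\to\infty$ to a number that depends only on $(p,q,d)$. These numbers converge
to a constant $\kappa_{p,q}$ as $d\to\infty$.

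\gap

\noindent$\bullet$ We prove that $\kappa_{p,q}=1$ if and only if $p=q$.
Informally, Euclidean Voronoi cells cannot be made to behave like $\ell_1$
balls, and Manhattan Voronoi cells cannot be made to behave like Euclidean
balls. Theorem~\ref{th:gap} gives the precise statement, with a constant that
is uniform over all dimensions and all periodic sets of centers.

\gap

\noindent$\bullet$ We construct centers showing that both mixed prices are below
$1.05$. Uniformly random centers give $\pi/e\approx1.156$ for $\ell_{2,1}$ and
$2\sqrt e/\pi\approx1.0496$ for $\ell_{1,2}$. We lower the first value to $1.042$
and show that the second is not optimal either.

\gap

\noindent$\bullet$ We deduce an exponential strong converse, at densities strictly
below capacity, for decoding periodic constellations in the wrong one of the
two norms.

\gap

Several tools come from earlier work. We use Talagrand's transportation
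inequalities \cite{talagrand} and the entropy continuity argument of Polyanskiy
and Wu \cite{pw}. For $q=1$, we find a competing center through an auxiliary
noise, an idea from the mismatch capacity bounds of \cite{kg,sb}. For $q=2$,
we bound a transport cost by integrating Fisher information along a flow,
following Otto and Villani \cite{ov}. The new step is to design perturbations
of the noise that yield a closer center whatever the arrangement of the
centers may be.

Section~\ref{sec:theory} reduces the problem to periodic sets and states the
main theorems. Section~\ref{sec:gap} proves the strict gap.
Section~\ref{sec:constructions} gives the constructions, and
Section~\ref{sec:decoding} treats decoding.

\section{Periodic Formulation and Asymptotic Theory}\label{sec:theory}

We write $[m]\triangleq\{1,\ldots,m\}$ and use natural logarithms. A set
$C\subset\R^d$ is {\sl periodic} if it is a nonempty finite union of cosets of a
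full-rank lattice $\Lambda$. Let $\T\triangleq\R^d/\Lambda$, let $\dens(C)$ be the
number of centers per unit volume, and let $\bar e_{p,q}(C)$ be the average of
$e_{p,q}(\cdot,C)$ over $\T$. Define
\[
b_{p,q}(d)\triangleq\inf_{C\text{ periodic}}\ \dens(C)^{p/d}\,\bar e_{p,q}(C).
\]
The expression being minimized is invariant under scaling of $C$.

\subsection{The limit in the number of centers}

Zador's formula extends to mixed norms. One step needs a new argument, because
adding a center can increase the cost when $p\ne q$.

\begin{theorem}\label{th:zador}\rm
Let $f$ be a Riemann integrable probability density on $\R^d$; in particular,
$f$ is bounded and has bounded support. With $r\triangleq d/(d+p)$,
\[
\lim_{K\to\infty}K^{p/d}\,V_{p,q}(f,K)=b_{p,q}(d)\Big(\int f^r\Big)^{1/r}.
\]
\end{theorem}

\begin{proof}
Divide a cube $Q$ containing the support of $f$ into congruent half-open cubes
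$Q_j$, and fix $\varepsilon\in(0,1)$. Constants in this proof may depend on $d$.

For the upper bound, take $f_j>0$ with $f\le f_j$ on $Q_j$, and a periodic set
$C$ of density one. In $Q_j$ use the points of $\lambda_j^{-1/d}C$, where
$\lambda_j=(1-\varepsilon)Kf_j^r/\sum_lf_l^r|Q_l|$. For large $K$ this gives at
most $K$ centers. Each point of $Q$ has cost $O(K^{-p/d})$, and the cube
boundaries affect only a set of volume $o(1)$. The total cost is thus at most
\[
(1+o(1))\,\bar e_{p,q}(C)\,((1-\varepsilon)K)^{-p/d}\Big(\sum_jf_j^r|Q_j|\Big)^{1/r}.
\]

For the lower bound, let $|C|\le K$ and fix $m\ge1$. For $l\in[m]$, consider
adding to $C$ a randomly shifted cubic grid of mesh
$\theta_l=2^l(|Q|/(\varepsilon K))^{1/d}$. If $x$ is at $\ell_q$ distance $t$ from
$C$, its cost changes with probability at most $\min\{1,(2t/\theta_l)^d\}$, and
the new cost is $O(\min\{t,\theta_l\}^p)$. Summed over $l$, the expected
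increases are $O(t^p)=O(e_{p,q}(x,C))$, uniformly in $m$. Hence some $l$ and some
shift give a set $C'$ whose total cost is at most $1+O(1/m)$ times that of $C$.

For large $K$, the numbers $K_j=|C'\cap Q_j|$ sum to at most $(1+\varepsilon)K$.
With $m$ and $\varepsilon$ fixed, every point of $Q_j$ is within $O(K^{-1/d})$ of
$C'\cap Q_j$. Replacing $C'$ by the periodic extension of $C'\cap Q_j$ therefore
changes the cost on $Q_j$ only in a thin boundary layer, and
\[
\int_{Q_j}e_{p,q}(x,C')\,dx\ \ge\ b_{p,q}(d)\,|Q_j|^{1+p/d}K_j^{-p/d}-o(K^{-p/d}).
\]
Multiply by $\underline f_j=\inf_{Q_j}f$ and sum. By H\"older's inequality, the
main terms add up to at least
$b_{p,q}(d)((1+\varepsilon)K)^{-p/d}(\sum_j\underline f_j^{\,r}|Q_j|)^{1/r}$.
Letting $K\to\infty$, then $m\to\infty$ and $\varepsilon\to0$, and refining the
partition proves the claim.
\end{proof}

\subsection{Nearest pairs and the entropy bound}

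Let $k_1(y)=\frac12e^{-|y|}$ be the Laplace density and $k_2$ the standard normal
density. Their entropies are $h_1=\log(2e)$ and $h_2=\frac12\log(2\pi e)$, and
\begin{equation}\label{eq:logk}
-\log k_p(y)=h_p+(|y|^p-1)/p .
\end{equation}
Fix a fundamental domain of $\Lambda$. An {\sl $\ell_q$-nearest pair} for a
periodic set $C$ consists of a random center $c$ in this domain and a random
vector $Z\in\R^d$ such that, almost surely, $c$ is an $\ell_q$-nearest point of
$C$ to $c+Z$. Its {\sl defect} is
\begin{equation}\label{eq:defect}
\Delta_p\triangleq\frac1d\KL\big(P_{c,Z}\,\big\|\,P_c\otimes k_p^{\otimes d}\big)
+\frac1d\KL\big(P_{c+Z}\,\big\|\,\text{uniform on }\T\big),
\end{equation}
where $\KL$ is relative entropy and $c+Z$ is read modulo $\Lambda$. A small defect
means that the errors resemble independent $k_p$ noise and that the points
$c+Z$ fill space evenly.

\begin{proposition}\label{pr:entropy}\rm
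Every periodic set $C$ has an $\ell_q$-nearest pair such that
\[
\dens(C)^{p/d}\,\bar e_{p,q}(C)\ \ge\ d\,e^{-ph_p}\,e^{p\Delta_p}.
\]
\end{proposition}

\begin{proof}
Scaling affects the defect, so the pair is taken for the dilate of $C$ that
has $\bar e_{p,q}=d$; we keep the name $C$ for this dilate. Write a uniform point
of $\T$ as $c+Z$, where $c$ attains $e_{p,q}$. The second term of
\eqref{eq:defect} vanishes. Given $c$, the vector $Z$ is uniform on a set of
volume $P_c(c)\,{\rm vol}(\T)$. Its conditional differential entropy therefore
satisfies $h(Z|c)=\log{\rm vol}(\T)-H(c)\ge-\log\dens(C)$, where $H$ is Shannon
entropy. By \eqref{eq:logk}, $d\Delta_p=dh_p-h(Z|c)\le dh_p+\log\dens(C)$, which
is the claim.
\end{proof}

Thus Proposition~\ref{pr:entropy} is to be read after a dilation of $C$, which
leaves its left side unchanged. Since $\Delta_p\ge0$, it contains Shannon's bound
$b_{p,q}(d)\ge d\,e^{-ph_p}$. The central result of the paper is that the defect
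cannot be small when the norms differ.

\begin{theorem}\label{th:gap}\rm
There is an absolute constant $\delta>0$ with the following property. If
$(p,q)\in\{(2,1),(1,2)\}$, then $\Delta_p\ge\delta$ for every $\ell_q$-nearest pair
of every periodic set in every dimension.
\end{theorem}

We prove this in Section~\ref{sec:gap}. Together with the constructions of
Section~\ref{sec:constructions}, it yields the asymptotic price.

\begin{theorem}\label{th:main}\rm
Let $p,q\in\{1,2\}$, and let $f_d$ be any Riemann integrable probability density
on $\R^d$ for each $d$. The limit
\[
\kappa_{p,q}\triangleq\lim_{d\to\infty}\ \lim_{K\to\infty}
\frac{V_{p,q}(f_d,K)}{V_{p,p}(f_d,K)}
\]
exists and does not depend on the densities. Moreover,
\[
1<\kappa_{2,1}<1.042\qquad\text{and}\qquad1<\kappa_{1,2}<2\sqrt e/\pi<1.05 .
\]
\end{theorem}

\begin{proof}
By Theorem~\ref{th:zador}, the inner limit is $b_{p,q}(d)/b_{p,p}(d)$. In a product
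of two periodic sets of density one, nearest centers are found factor by factor
and the costs add. Hence $b_{p,q}$ is subadditive and $b_{p,q}(d)/d$ converges.
Shannon's bound and Proposition~\ref{pr:one} give $b_{p,p}(d)/d\to e^{-ph_p}$.
For $p\ne q$, Proposition~\ref{pr:entropy} and Theorem~\ref{th:gap} give
$\kappa_{p,q}\ge e^{p\delta}$. The upper bounds follow from
Propositions~\ref{pr:one} and~\ref{pr:two}.
\end{proof}

\section{The Strict Gap for Mixed Norms}\label{sec:gap}

Suppose that Theorem~\ref{th:gap} fails for a pair $p\ne q$. There is then a
sequence of dimensions, periodic sets, and nearest pairs $(c,Z)$ with
$\Delta\triangleq\Delta_p\to0$. Throughout this section, $o(\cdot)$ refers to this
sequence and $k\triangleq k_p$. The index $i$ is uniform on $[d]$ and independent of
everything else, so expectations include an average over coordinates.

Talagrand \cite{talagrand} proved that any law $P$ on $\R^d$ can be coupled with
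$k_p^{\otimes d}$ at an expected cost of at most $A\KL(P\|k_p^{\otimes d})$, where
$A$ is an absolute constant. The cost of a difference $t$ is $\sum_jt_j^2$ for
$p=2$ and $\sum_j\min\{|t_j|,t_j^2\}$ for $p=1$. Applying this conditionally on $c$
gives $\widetilde Z\sim k^{\otimes d}$, independent of $c$, with
\begin{equation}\label{eq:coupling}
\E|Z_i-\widetilde Z_i|^p=o(1).
\end{equation}

\subsection{Smoothing the centers by noise}

For a density $g$ on $\R$, let $Y\sim g^{\otimes d}$ be independent of $c$, and let
$X=c+Y$ modulo $\Lambda$. Extend the law of $c$ to periodic weights $\nu$ on $C$.
Relative to the uniform probability measure on $\T$, the density of $X$ is
\[
\pi_g(x)={\rm vol}(\T)\sum_{c'\in C}\nu(c')\,g^{\otimes d}(x-c').
\]
With the score $s\triangleq-g'/g$, define
\[
D(g)\triangleq\frac1d\int\pi_g\log\pi_g\ \ge0,\qquad
S_i\triangleq-\partial_i\log\pi_g(X)=\E[s(Y_i)\mid X],\qquad J\triangleq\E S_i^2 .
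\]
By Gibbs' inequality and the second term of \eqref{eq:defect},
\begin{equation}\label{eq:gibbs}
\E\log\pi_k(c+Z)\le d\Delta .
\end{equation}

We will move the noise along piecewise smooth paths $(g_\tau)_{0\le\tau\le T}$ with
a velocity $v_\tau$, meaning that $\partial_\tau g_\tau+(v_\tau g_\tau)'=0$. In our
paths the densities are smooth, have bounded Fisher information, and have
compact support or Gaussian tails. The velocities are smooth with at most
linear growth.

\begin{proposition}\label{pr:flow}\rm
Along such a path, put $V_i=\E[v_\tau(Y_i)\mid X]$.

\noindent(A) $D(g_T)-D(g_0)=-\int_0^T\E[v_\tau(Y_i)S_i]\,d\tau$.

\noindent(B) If the velocities are bounded, there are random vectors
$X_0\sim\pi_{g_0}$ and $\Xi$ with $X_0+\Xi\sim\pi_{g_T}$,
\[
\|\Xi\|_\infty\le\int_0^T\sup|v_\tau|\,d\tau,\qquad
(\E\,\Xi_i^2)^{1/2}\le\int_0^T(\E V_i^2)^{1/2}\,d\tau .
\]
\end{proposition}

\begin{proof}
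Write $\pi=\pi_{g_\tau}$. The field $\pi V$ is smooth, and
$\partial_\tau\pi+{\rm div}(\pi V)=0$. Hence $(\pi+\varepsilon)/(1+\varepsilon)$ is
transported by the smooth field $\pi V/(\pi+\varepsilon)$. Differentiating its
entropy and letting $\varepsilon\to0$ by dominated convergence gives (A). By
Minkowski's inequality, the displacement of the flow of this field obeys both
bounds in (B). A weak limit as $\varepsilon\to0$ gives (B).
\end{proof}

\subsection{The case $q=1$}

Here $k$ is Gaussian. We inflate the noise while pulling a little mass toward
zero. The inflation produces a second, nearly uncorrelated explanation of $X$.
The kink of the absolute value at zero then makes this second center closer.

Let $\chi$ be smooth, even, supported in $[-1,1]$, and nonincreasing on $[0,1]$,
with $\chi(0)=1$. Fix a large constant $B$ and a small constant
$\varepsilon\in(0,1)$, to be specified at the end. Put
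\[
\chi_\varepsilon(y)=\chi(y/\varepsilon),\qquad v(y)=y+B\chi_\varepsilon'(y),\qquad
g_\gamma(y)=k(y-\gamma v(y))\,(1-\gamma v'(y)).
\]
For small $\gamma$, if $y\sim g_\gamma$ then $y-\gamma v(y)\sim k$. The velocity of
this path is $v/(1-\gamma v')$, and the score is $s(y)=y+O(\gamma(1+|y|))$.

\gap

\noindent{\bf Step 1: the choice of noise.} The function
$\log\pi_k(x)+\|x\|_2^2/2$ is convex, and
$\E\|\nabla\log\pi_k(c+\widetilde Z)\|_2^2\le d$. Its tangent inequality at
$c+\widetilde Z$, with \eqref{eq:coupling} and \eqref{eq:gibbs}, gives
\[
D(k)\le\Delta+\big(\E|Z_i-\widetilde Z_i|^2\big)^{1/2}
+\tfrac12\E|Z_i-\widetilde Z_i|^2=o(1).
\]
Choose $\gamma_0\to0$ so slowly that $D(k)+\E|Z_i-\widetilde Z_i|=o(\gamma_0^2)$.
We have $D(g_{\gamma_0})\ge0$, and the integrand in
Proposition~\ref{pr:flow}(A) is bounded. Hence some
$\gamma\in[\gamma_0^2,\gamma_0]$ satisfies
\begin{equation}\label{eq:vS}
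\E[v(Y_i)S_i]\le o(1).
\end{equation}
We use the noise $g_\gamma$ from now on.

\gap

\noindent{\bf Step 2: a second center.} Let $Y'$ be a conditionally independent
copy of $Y$ given $X$. Then $c'\triangleq c+Y-Y'$ belongs to $C$. Abbreviate
$y=Y_i$, $y'=Y_i'$, $w=y-y'$, and $S=S_i$. For fixed $(c,c')$, the density of
$x=c+Y$ is proportional to
$g_\gamma^{\otimes d}(x-c)\,g_\gamma^{\otimes d}(x-c')/\pi_{g_\gamma}(x)$. Integration
by parts in $x_i$ gives
\begin{equation}\label{eq:stein}
\E[\partial_yG(y,w)]=\E\big[G(y,w)\,(s(y)+s(y')-S)\big].
\end{equation}
This holds when $G$ is $C^1$ in $y$, vanishes for $y$ outside a fixed interval,
and grows at most linearly in $w$ together with $\partial_yG$.

Take $G=\chi_\varepsilon(y)(y-w)$. By the Cauchy--Schwarz inequality,
\[
\big|\E[\chi_\varepsilon'(y)y']\big|
=\big|\E\big[\chi_\varepsilon(y)\,\big(y'(s(y)+s(y')-S)-1\big)\big]\big|
\le A_0\sqrt\varepsilon+o(1)
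\]
for an absolute constant $A_0$. Since $S=\E[y\mid X]+o(1)$ in $L^2$, the left side
of \eqref{eq:vS} equals $J+B\,\E[\chi_\varepsilon'(y)y']+o(1)$. Therefore
\begin{equation}\label{eq:Jsmall}
\E[yy']=J+o(1)\le A_0B\sqrt\varepsilon+o(1).
\end{equation}

\noindent{\bf Step 3: the nearest-center condition.} The function
$z\mapsto\|z\|_1-\min_{c''\in C}\|c+z-c''\|_1$ is $2$-Lipschitz in $\ell_1$ and
vanishes at $Z$. Its mean at $\widetilde Z$ is thus $o(\gamma d)$. The pair
$(c,Y-\gamma v(Y))$, with $v$ applied to each coordinate, has the law of
$(c,\widetilde Z)$. Taking $c''=c'$ yields
\[
\E\big[\,|y-\gamma v(y)|-|y'-\gamma v(y)|\,\big]\le o(\gamma).
\]
We use $\big||a-t|-|a|+t\sgn a\big|\le2|t|\,\one_{\{|a|\le|t|\}}$ on both terms. The
remainders have mean $o(\gamma)$, because $y$ and $y'$ have bounded densities and
$v(y)$ is bounded in $L^2$. As $\E|y|=\E|y'|$, we obtain
$\E[v(y)(\sgn y-\sgn y')]\ge-o(1)$. Now
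$v(y)\sgn y=|y|-B|\chi_\varepsilon'(y)|$, so
\begin{equation}\label{eq:local}
\E\big[\,|\chi_\varepsilon'(y)|\,\one_{\{yy'<0\}}\big]\le1/B+o(1).
\end{equation}

\noindent{\bf Step 4: the contradiction.} Assume $A_0B\sqrt\varepsilon\le1/5$. By
\eqref{eq:Jsmall}, eventually $\E w^2\ge3/2$, and also $\E w^4\le49$. Hence
$\P(|w|\ge1)\ge(\E w^2-1)^2/\E w^4>0.005$. The law of $w$ is symmetric, and
eventually $\P(|y|>4)<10^{-4}$. It follows that
\[
\P(|y|\le4,\ 1\le w\le8)\ge0.002 .
\]
Let $\zeta$ be a continuous probability density supported in $[-5,5]$ that is at
least $1/10$ on $[-4,4]$. Let $\psi$ be the compactly supported function with
$\psi'=\zeta-|\chi_\varepsilon'|\one_{(0,\infty)}$; then $|\psi|\le1$. Apply
\eqref{eq:stein} to
\[
G(y,w)=\psi(y)\,e^{(y-w/2)^2}\,\one_{\{1\le w\le8\}}.
\]
The derivative of the exponent is $y+y'$, which cancels the two scores up to
$o(1)$. Thus
\[
\E\big[\psi'(y)\,e^{(y-w/2)^2}\one_{\{1\le w\le8\}}\big]=-\E[GS]+o(1).
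\]
The exponent is at most $81$ on the relevant range, and $0<y\le\varepsilon<1\le w$
implies $y'<0$. By \eqref{eq:Jsmall} and \eqref{eq:local},
\[
0.0002\le e^{81}\Big(1/B+\sqrt{A_0B\sqrt\varepsilon}\,\Big)+o(1).
\]
This is false if $B$ is chosen large and then $\varepsilon$ small.
Theorem~\ref{th:gap} follows for $(p,q)=(2,1)$. \hfill$\Box$

\subsection{The case $q=2$}

Here $k$ is the Laplace density. We pull the tails of the noise inward, which
lowers its second moment but makes $X$ nonuniform. We then transport $X$ back
to its original law and show that this costs less than was gained. The inward
velocity is $-u$, where
\[
u(y)\triangleq\frac{k(y-6)-k(y+6)}{2k(y)},\qquad\int y\,u(y)\,k(y)\,dy=6 .
\]
The function $u$ is bounded and uniformly continuous.

\gap

\noindent{\bf Step 1: truncation.} Since \eqref{eq:coupling} controls only first
moments, a few coordinates of $Z$ may dominate $\|Z\|_2$. For this reason we need
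bounded noise. Choose $M\to\infty$ and then $\gamma\to0$ so slowly that
\[
\Delta+M\,\E|Z_i-\widetilde Z_i|+M^{-2}=o(\gamma).
\]
Let $\omega:\R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on
$[1,\infty)$. Define the density
\[
k^M(y)\propto\exp\big(-\sqrt{y^2+M^{-6}}\,\big)\,\omega(M-|y|)^2 .
\]
It is smooth and supported in $[-M,M]$. It satisfies $k^M\le(1+O(M^{-3}))k$ and
$\int|y|\,|k^M-k|=O(M^{-3})$, and its score differs from $\sgn$ by $o(1)$ in
$L^2(k^M)$. Coupling coordinatewise with $\widetilde Z$ gives
$Y^0\sim(k^M)^{\otimes d}$, independent of $c$, with
\begin{equation}\label{eq:heavy}
M\,\E|Z_i-Y_i^0|=o(\gamma).
\end{equation}
The function $\log\pi_k$ is $1$-Lipschitz in $\ell_1$. By \eqref{eq:gibbs},
\begin{equation}\label{eq:start}
D(k^M)\le O(M^{-3})+\tfrac1d\,\E\log\pi_k(c+Y^0)
\le O(M^{-3})+\Delta+\E|Z_i-Y_i^0|=o(\gamma).
\end{equation}

\noindent{\bf Step 2: a two-parameter family.} Choose uniformly bounded smooth
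functions $\tilde\sigma$ and $\tilde u$ that converge almost everywhere to $\sgn$
and $u$, so slowly that their first two derivatives are uniformly $o(1/\gamma)$.
For $(a,t)\in[0,1]\times[0,16]$, let $g_{a,t}$ be the density of
\[
Y_i=Y_i^0+\gamma\,\big(t\,\tilde\sigma(Y_i^0)-a\,\tilde u(Y_i^0)\big).
\]
Write $\pi$, $D(a,t)$, and $J(a,t)$ for the associated quantities. All error terms
below are uniform in $(a,t)$. By the change of variables formula, $g_{a,t}\to k$
in $L^1$. Moreover, each of the differences
\[
s(Y_i)-\sgn Y_i^0,\qquad\tilde\sigma(Y_i^0)-\sgn Y_i^0,\qquad\tilde u(Y_i^0)-u(Y_i)
\]
tends to zero in $L^2$. Put $U_i=\E[u(Y_i)\mid X]$.
Proposition~\ref{pr:flow}(A) gives
\begin{equation}\label{eq:derivatives}
\partial_tD=-\gamma\,(J+o(1)),\qquad\partial_aD=\gamma\,(\E[U_iS_i]+o(1)).
\end{equation}
We claim that, whatever the centers are,
\begin{equation}\label{eq:key}
\E[U_iS_i]\le\min\{1,15J\}+o(1),\qquad\E U_i^2\le6\|u\|_\infty\sqrt J+o(1).
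\end{equation}

To prove this, fix a coordinate $j$ and let $J_j=\E S_j^2$. Let $\pi_\pm$ be the
translates of $\pi$ by $\pm6$ in coordinate $j$. Since $g_{a,t}\to k$ in $L^1$, the
definition of $u$ gives
\begin{equation}\label{eq:shift}
\big\|\pi U_j-\tfrac12(\pi_+-\pi_-)\big\|_1=o(1).
\end{equation}
Hence $\E|U_j|\le6\|\partial_j\pi\|_1+o(1)\le6\sqrt{J_j}+o(1)$. Averaging over $j$
gives the second bound.

For the first, let $G_j=\E[\sgn Y_j^0\mid X]$, set to zero where $\pi=0$. Then
$|G_j|\le1$ and $\E(G_j-S_j)^2=o(1)$. By \eqref{eq:shift},
\[
\E[U_jS_j]=\tfrac12\int(\pi_+-\pi_-)\,G_j+o(1)\le1+o(1).
\]
Also $\|\sqrt{\pi_\pm}-\sqrt\pi\|_2\le6\|\partial_j\sqrt\pi\|_2=3\sqrt{J_j}$, so that
\[
\Big|\int(\pi_\pm-\pi)\,G_j\Big|
\le\int(\sqrt{\pi_\pm}-\sqrt\pi)^2+2\int|\sqrt{\pi_\pm}-\sqrt\pi|\,\sqrt\pi\,|G_j|
\le9J_j+6J_j+o(1).
\]
Averaging over $j$ completes the proof of \eqref{eq:key}.

\gap

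\noindent{\bf Step 3: a short return path.} By
\eqref{eq:start}--\eqref{eq:key}, we have $D=o(\gamma)$ on the line $t=15a$, and
hence wherever $t\ge15a$. We also have $D(1,0)\le(1+o(1))\gamma$. Since $D\ge0$,
integration in $t$ yields
\[
\int_0^{16}J(1,t)\,dt\le1+o(1),\qquad\int_0^{16}J(0,t)\,dt=o(1),\qquad
\int_{15}^{16}J(a,t)\,dt=o(1).
\]
Choose $t^*\in[15,16]$ with $\int_0^1J(a,t^*)\,da=o(1)$, and follow the path
\[
(1,0)\ \longrightarrow\ (1,t^*)\ \longrightarrow\ (0,t^*)\ \longrightarrow\ (0,0).
\]
The speed $(\E V_i^2)^{1/2}$ is $\gamma(\sqrt J+o(1))$ when $t$ varies, and
$\gamma((\E U_i^2)^{1/2}+o(1))$ when $a$ varies. By the Cauchy--Schwarz inequality,
the first segment has length at most $(4+o(1))\gamma$ and the third has length
$o(\gamma)$. By \eqref{eq:key}, the second also has length $o(\gamma)$.

Let $\widehat Y=Y^0-\gamma\tilde u(Y^0)$ be the noise at $(1,0)$.
Proposition~\ref{pr:flow}(B) provides $\Xi$ such that $c+\widehat Y+\Xi$ has the law
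of $c+Y^0$ on $\T$, with
\[
\|\Xi\|_\infty=O(\gamma),\qquad(\E\,\Xi_i^2)^{1/2}\le(4+o(1))\gamma .
\]
Let $m=\E(Y_i^0)^2=2+o(1)$. Then $\E\widehat Y_i^2=m-(12+o(1))\gamma$, and so
\begin{equation}\label{eq:gain}
\E(\widehat Y_i+\Xi_i)^2\le m-(12-8\sqrt2)\,\gamma+o(\gamma).
\end{equation}

\noindent{\bf Step 4: the contradiction.} By gluing couplings, there is a copy
$(c^*,Z^*,Y^*)$ of $(c,Z,Y^0)$ with $c^*+Y^*=c+\widehat Y+\Xi$ modulo $\Lambda$. Put
$R=Z^*-Y^*$. The point $c^*+Z^*$ differs from its nearest center by $Y^*+R$, and
from some point of $C$ by $\widehat Y+\Xi+R$. Therefore
$\|Y^*+R\|_2^2\le\|\widehat Y+\Xi+R\|_2^2$. The uncontrolled term $\|R\|_2^2$ cancels,
and eventually
\[
\|Y^*\|_2^2\le\|\widehat Y+\Xi\|_2^2+2\langle\widehat Y+\Xi-Y^*,R\rangle
\le\|\widehat Y+\Xi\|_2^2+6M\|R\|_1 .
\]
Take expectations and use \eqref{eq:heavy} and \eqref{eq:gain}. This gives
$(12-8\sqrt2)\gamma\le o(\gamma)$, which is false because $12>8\sqrt2$. The proof of
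Theorem~\ref{th:gap} is complete. \hfill$\Box$

\section{Constructions of Good Centers}\label{sec:constructions}

Both constructions apply random coding ideas from \cite{lapidoth97,kanabar}.
For $q=1$ we confine random centers to a grid, which flattens the peak of the
error density. For $q=2$ we group the centers into clouds, which makes the
tails of the error heavier.

\subsection{Independent centers}

\begin{proposition}\label{pr:one}\rm
For $p\in\{1,2\}$, $\limsup_d b_{p,p}(d)/d\le e^{-ph_p}$. Moreover,
$\limsup_d b_{2,1}(d)/d<1.042/(2\pi e)$.
\end{proposition}

\begin{proof}
In the matched cases, let $\lambda$ be Lebesgue measure and $\phi=k_p$. For
$(p,q)=(2,1)$, let $\lambda$ be counting measure on $\Z$ and
\[
\phi(z)=e^{-5|z|}\Big/\sum_{j\in\Z}e^{-5|z-j|}.
\]
In each case $\phi$ is a density whose entropy $h$ is below $\log10$. Put
$I(z)=-\log\phi^{\otimes d}(z)$. For fixed $x$, the measure
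$P_x(dc)=e^{-I(x-c)}\lambda^{\otimes d}(dc)$ is a probability measure, and on its
support $I(x-c)$ is an increasing function of $\|x-c\|_q$.

Fix a small $\eta>0$. Take a Poisson process of intensity
$e^{-d(h-2\eta)}\lambda^{\otimes d}$ on a cube whose side is a multiple of $10$ and
exceeds the diameter of $\{I\le d(h+\eta)\}$. Extend it periodically, add the grid
$10\Z^d$, and let $x$ be uniform on the cube. If $c\sim P_x$, then
$x-c\sim\phi^{\otimes d}$. The following hold except with probability
exponentially small in $d$.

\gap

\noindent(i) Some Poisson point has $I(x-c)\le d(h+\eta)$. Indeed, Chernoff's bound
shows that $P_x(|I-dh|\le\eta d)\ge1/2$ for all but an exponentially small
fraction of $x$. For such $x$, the number of these points is Poisson with mean at
least $e^{\eta d}/2$.

\gap

\noindent(ii) No point of $10\Z^d$ has $I(x-c)\le d(h+\eta)$, since the expected
number is at most $10^{-d}e^{d(h+\eta)}$.

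\gap

\noindent(iii) Given a set $E$ with $\phi^{\otimes d}(E)\le e^{-4\eta d}$, no point
as in (i) has $x-c\in E$, since the expected number is at most
$e^{3\eta d}\phi^{\otimes d}(E)$.

\gap

The added grid bounds the cost by $O(d^2)$, so the exceptional event is
negligible. Let $Z$ be the error of a nearest Poisson point, with ties broken
uniformly. By (iii) and Chernoff's bound, for any function with an exponential
moment under $\phi$, its average over the coordinates of $Z$ is as close as we
wish to its $\phi$-mean once $\eta$ is small. In the matched cases this applies to
$|z|^p$.

For $(p,q)=(2,1)$, the function $z^2$ has no exponential moment, and we argue as
follows. Split $|Z_j|=N_j+F_j$ into integer and fractional parts. Given $x$, the
signs of $Z$ determine the $F_j$. Given also $n=\sum_jN_j$, all compositions of
$n$ give the same distance and are equally likely. Conditionally,
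\[
\E N_j=n/d,\qquad\E\sum_jN_j^2=n+2n(n-1)/(d+1).
\]
Under $\phi$, the parts $N$ and $F$ are independent, $N$ is geometric with mean
$\mu=1/(e^5-1)$ and second moment $\mu+2\mu^2$, and $F$ has density
$2/(1+e^{10y-5})$ on $[0,1]$. Applying (iii) to $N$, $F$, and $F^2$ shows that the
expected cost per coordinate is again as close as we wish to $\int|z|^p\phi$.

With probability at least $1-1/d$, the number of centers is at most $d$ times its
mean. Selecting a realization in this event and letting $d\to\infty$ and then
$\eta\to0$, we get
\[
\limsup_d\,b_{p,q}(d)/d\le e^{-ph}\int|z|^p\phi .
\]
This proves the matched bounds. For the mixed bound, termwise integration gives
\[
a_1\triangleq\int_0^1\frac{y\,dy}{1+e^{5y}}=0.031286\ldots,\qquad
a_2\triangleq\int_0^1\log(1+e^{-5y})\,dy=0.163148\ldots
\]
We have $\E F=\frac14+a_1$ and $\E F^2=\frac1{12}+a_1$. Hence
\begin{align*}
\int z^2\phi&=\mu+2\mu^2+2\mu\big(\tfrac14+a_1\big)+\tfrac1{12}+a_1<0.12532,\\
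h&=-\log(1-e^{-5})+5\mu+5a_1+a_2>0.3602 .
\end{align*}
Finally, $2\pi e\cdot0.12532\cdot e^{-0.7204}<1.042$.
\end{proof}

\begin{remark}\rm
For uniformly random centers, take Lebesgue measure and $\phi=k_q$ in this proof.
For $(p,q)=(1,2)$ the resulting price is $e^{h_1-h_2}\sqrt{2/\pi}=2\sqrt e/\pi$. For
$(p,q)=(2,1)$, the error is uniform on an $\ell_1$ sphere given its radius, so
$\|Z\|_2^2$ has conditional mean $2\|Z\|_1^2/(d+1)$. The resulting price is
$2e^{2h_2-2h_1}=\pi/e$. \hfill$\Box$
\end{remark}

\subsection{Centers grouped in clouds}

\begin{proposition}\label{pr:two}\rm
$2e\,\limsup_d b_{1,2}(d)/d<2\sqrt e/\pi$.
\end{proposition}

\begin{proof}
Let $\lambda$ be the uniform law on $\{-a,a\}$ for a small $a>0$, and let
$\Theta=\lambda*k_2$. Thus $\Theta(x)=k_2(x)e^{-a^2/2}\cosh(ax)$. For small
$\varepsilon\in(0,\frac12)$, let $(W,Y)$ have density
\[
\phi(w,y)\propto k_2(y)\,\Theta(w+y)^{-\varepsilon}
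\]
relative to $\lambda(dw)\,dy$. Then $W+Y$ has density
$\phi_0\propto\Theta^{1-\varepsilon}$. Put $h=-\E\log\phi(W,Y)$ and
$h_0=-\E\log\phi_0(W+Y)$. We have $h_0>h$ at $\varepsilon=0$, and hence for small
$\varepsilon$.

Take a Poisson process of parents $u$ with intensity $e^{-d(h_0-2\eta)}$. Give each
parent $\lceil e^{d(h_0-h+2\eta)}\rceil$ centers $u+w$, with independent
$w\sim\lambda^{\otimes d}$. Use a large period and add the grid $10\Z^d$, as before.
Define
\[
I_0=-\log\phi_0^{\otimes d}(x-u),\qquad I=-\log\phi^{\otimes d}(w,x-u-w).
\]
Then $\frac12\|x-u-w\|_2^2=I+\frac{\varepsilon}{1-\varepsilon}I_0+\text{constant}$.

We again discard events of exponentially small probability. As in (i), there is a
parent with $|I_0-dh_0|\le\eta d$ for which the event
$|I-I_0-d(h-h_0)|\le\eta d$ has probability at least $1/2$ under
$\phi^{\otimes d}$ conditioned on $W+Y=x-u$. This event has
$\lambda^{\otimes d}$-probability at least $\frac12e^{d(h-h_0-\eta)}$, so one of the
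centers of this parent satisfies it. For small $\varepsilon$ and $\eta$, this
center is closer than every grid point, by the volume bound in (ii).

A first moment bound shows that no parent has $I_0<d(h_0-3\eta)$. The nearest
center therefore has $I\le d(h+6\eta)$. The expected number of such centers with
$(w,x-u-w)\in E$ is at most $2e^{10\eta d}\phi^{\otimes d}(E)$. Concluding as in
Proposition~\ref{pr:one}, we obtain
\[
\limsup_d\,b_{1,2}(d)/d\le e^{-h}\,\E|Y| .
\]

At $\varepsilon=0$, the right side times $2e$ is $2\sqrt e/\pi$. The derivative of its
logarithm there is
\[
-\E[\varphi(Y)\log\Theta(W+Y)],\qquad\varphi(y)=\sqrt{\pi/2}\,|y|-(y^2+1)/2,
\]
where $Y$ is standard normal and independent of $W$. The function $\varphi$ is
orthogonal to all cubic polynomials, and $\E[\varphi(Y)Y^4]=-1$. Since
$-\log\Theta(x)$ is a quadratic plus $a^4x^4/12+O(a^6x^6)$, the derivative equals
$-a^4/12+O(a^6)$. It is negative for small $a$, which proves the claim.
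\end{proof}

\section{A Consequence for Nearest-neighbor Decoding}\label{sec:decoding}

A periodic set can also serve as a code for an additive noise channel without a
power constraint. Under noise $k_p^{\otimes d}$, the capacity in this setting is the
density exponent $-h_p$ \cite{poltyrev,ab}. Decoding in the other norm falls
short of it for every periodic code.

\begin{theorem}\label{th:decoding}\rm
There is an absolute constant $\delta'>0$ with the following property. Let
$(p,q)\in\{(2,1),(1,2)\}$, and let $C\subset\R^d$ be periodic with
$\dens(C)\ge e^{-d(h_p+\delta')}$. Send a uniformly chosen center of one period, add
noise $k_p^{\otimes d}$, and decode to an $\ell_q$-nearest center by any
deterministic periodic rule. Then the probability of correct decoding is at most
$e^{-\delta'd}$.
\end{theorem}

\begin{proof}
Otherwise there is a sequence of codes with $\dens(C)\ge e^{-d(h_p+o(1))}$ and success
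probability $\alpha\ge e^{-o(1)d}$. Let $(c,Z)$ be the center and the noise,
conditioned on success. This is an $\ell_q$-nearest pair, and the first term of
\eqref{eq:defect} is at most $\frac1d\log(1/\alpha)=o(1)$. That term alone implies
\eqref{eq:coupling}, so $\E\log k_p(Z_i)=-h_p+o(1)$ by \eqref{eq:logk}. The density of
$c+Z$ on $\T$ is $k_p^{\otimes d}(Z)/(\alpha\dens(C))$. Hence the second term of
\eqref{eq:defect} is also $o(1)$, contradicting Theorem~\ref{th:gap}.
\end{proof}

\gap

\noindent{\bf Conclusion.} For Riemann integrable densities, with the number of
centers tending to infinity before the dimension, the assignment constraint of the
$\ell_{p,q}$ model costs a factor that does not depend on the data distribution.
In both mixed cases the factor is below $1.05$ and strictly above $1$. The two
classical features of the matched case both fail: the entropy bound is not
attained, and uniformly random centers are not optimal.

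\gap

\noindent{\bf Open questions.} We have not determined $\kappa_{2,1}$ or
$\kappa_{1,2}$. Our proof does not compute $\delta$, and tracking its constants would
give a very small value. It would also be of interest to decide whether the gap
holds for all real exponents $p\ne q$, and to estimate the price when $K$ grows
only polynomially with $d$.

\end{document}
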